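# A least-squares proof of the max-throughput min-cut theorem

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Orlin's theorem on infinite-horizon dynamic network flows. The setting is a finite network with integral transit times and with upper and lower bounds, possibly infinite, on the arc flows. The theorem says that if some bounded dynamic flow is feasible, then stationary flows suffice for maximizing throughput, and the supremum of the throughput equals the minimum capacity of a cut. The cut may be taken monotone, and the flows integral when the bounds are integral.

The proof rests on one extremal choice. For finite bounds, among the static flows that saturate some monotone cut, we take one with the least sum of squared node excesses. This flow turns out to be a circulation, and so it is optimal. No result from linear programming or network flow theory is assumed.

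*Key words:* Dynamic Network Flows, Stationary Flows, Max-Throughput Min-Cut Theorem, Least Squares.

## 1. Introduction

### The model and the theorem

We consider a finite network that is operated in periods $1,2,3,\ldots$. Each arc takes a fixed integral number of periods to traverse, and the flow entering it in each period must lie between given bounds. After an initial phase, flow is conserved at every node. The net amount of flow in transit then stays constant and is called the throughput.

Orlin [9, Theorem 4] proved that if there is a feasible bounded flow, then no throughput is lost by sending the same flow in every period. He also proved, under the same hypothesis, that the supremum of the throughput is the minimum capacity of a cut in the time-expanded network. The full statement is Theorem 3 below.

His proof passes to a static linear program and its dual. It relies on strong duality and on the existence of integral optimal solutions to both programs. For infinite bounds it also uses basic solutions and complementary slackness. We replace this machinery by an elementary argument.

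### A least-squares choice of flow

Suppose that the bounds are finite. It is easy to saturate a monotone cut with a static flow if conservation is ignored. Among all flows obtained in this way, from all monotone cuts, choose one that is closest to being conservative in the least-squares sense.

Now move the cut one period later at each node that receives more than it sends. A change of flow on a single arc shows that the same flow saturates the new cut. The capacity has dropped by the total surplus at these nodes, and the step can be repeated forever. But no capacity is below the throughput of a feasible flow, so there is no surplus.

This one step produces a feasible stationary flow, an optimal cut, and the equality of their values. Integrality then follows by rounding around cycles, and infinite bounds are handled by a single inequality.

### Earlier work

Stationary solutions and cuts defined by node labels go back to the finite-horizon theory of Ford and Fulkerson [5, 6]. Skutella's recent account of that theory [10] also obtains the cut from linear programming duality. From Orlin [9] we keep the weak duality lemma, the count of arcs crossing a monotone cut, and the idea of truncating infinite bounds. All three are worked out below.

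Relaxing conservation while raising the labels of a set of nodes is the pattern of primal-dual methods; see Ford and Fulkerson [6] and Bertsekas [2]. The closest precedents we know for our choice of flow are the least-squares primal-dual algorithms of Barnes et al. [1] for linear programs and of Gopalakrishnan et al. [8] for minimum-cost flows. Dax [3] proved Farkas' lemma by least squares, and reading an optimal set from a minimum-norm vector is an idea due to Fujishige [7]. Here we minimize just once, over all cuts together, and observe that the minimizer survives every shift of the cut. Thus no step length or termination proof is needed. The rounding argument is classical.

## 2. Stationary flows and minimum cuts

### The static network and feasible flows

Let $G=(N,A,t,l,u)$ be a finite directed network, with loops and parallel arcs allowed. Arc $a$ has a transit time $t_a\in\mathbb Z$ and bounds $l_a\le u_a$, where $l_a\in\mathbb R\cup\{-\infty\}$ and $u_a\in\mathbb R\cup\{+\infty\}$. We call the bounds *integral* if all the finite ones are integers. We write $a=(i,j)$ if $a$ has tail $i$ and head $j$. Let $T_i$ and $H_i$ be the sets of arcs with tail $i$ and head $i$, respectively, and put $t_{\max}=\max_a|t_a|$.

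A *dynamic flow* $x$ assigns a real number $x_a^p$ to each arc $a$ and period $p\ge1$. It is *feasible* if $l_a\le x_a^p\le u_a$ for all $a$ and $p$, and

$$\sum_{a\in T_i}x_a^p=\sum_{a\in H_i}x_a^{p-t_a}\qquad\text{for } i\in N,\ p>t_{\max}. \tag{2.1}$$

It is *bounded* if $\sup_{a,p}|x_a^p|<\infty$, and *stationary* if $x_a^p$ does not depend on $p$.

A *static flow* is any vector $y\in\mathbb R^A$. Its *excess* at node $i$ is

$$e_i(y)=\sum_{a\in H_i}y_a-\sum_{a\in T_i}y_a .$$

The excesses always sum to zero, and $y$ is a *circulation* if they all vanish. The feasible stationary flows are exactly the repetitions $x_a^p=y_a$ of circulations $y$ with $l\le y\le u$. We identify the two.

### The dynamic network and its cuts

The *dynamic network* has a node $i^p$ for each $i\in N$ and $p\ge1$. For each $a=(i,j)$ it has a *copy* $a^p=(i^p,j^{p+t_a})$, carrying flow $x_a^p$, whenever $p\ge1$ and $p+t_a\ge1$. Put $S_0=\{i^p:p\le t_{\max}\}$. Then (2.1) says that flow is conserved outside $S_0$.

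A *cut* is a finite node set $S\supseteq S_0$. It is *monotone* if $i^{p+1}\in S$ implies $i^p\in S$ for all $p\ge 1$. Let $A^+(S)$ and $A^-(S)$ be the finite sets of arcs leaving and entering $S$. The *flow across* $S$ and the *upper capacity* of $S$ are, respectively,

$$\sum_{a^p\in A^+(S)}x_a^p-\sum_{a^p\in A^-(S)}x_a^p \qquad\text{and}\qquad c(S)=\sum_{a^p\in A^+(S)}u_a-\sum_{a^p\in A^-(S)}l_a .$$

Here $c(S)=+\infty$ if an infinite bound occurs. The *lower capacity* is obtained by interchanging $u$ and $l$. The *throughput* $f_x$ is the flow across $S_0$, that is, the net flow in transit in period $t_{\max}$.

**Lemma 1.** *If $x$ is a feasible dynamic flow and $S$ is a cut, then*

$$c(S)-f_x=\sum_{a^p\in A^+(S)}(u_a-x_a^p)+\sum_{a^p\in A^-(S)}(x_a^p-l_a). \tag{2.2}$$

*Every term on the right is nonnegative, so $f_x\le c(S)$.*

**Proof.** The flow across $S$ is the sum, over the nodes of $S$, of outflow minus inflow. Nodes outside $S_0$ contribute zero, so the flow across $S$ is $f_x$. Subtract it from $c(S)$. □

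### Preliminaries: Labelings and saturation

A *labeling* is a vector $\lambda\in\mathbb Z^N$ with every $\lambda_i\ge t_{\max}$. It defines the monotone cut $S_\lambda=\{i^p:p\le\lambda_i\}$. For $a=(i,j)$ put

$$s_a(\lambda)=t_a+\lambda_i-\lambda_j .$$

The copy $a^p$ leaves $S_\lambda$ exactly when $\lambda_j-t_a<p\le\lambda_i$, and enters it exactly when $\lambda_i<p\le\lambda_j-t_a$. All these copies exist because $\lambda_i,\lambda_j\ge t_{\max}$. So $\max(s_a,0)$ copies of $a$ leave $S_\lambda$ and $\max(-s_a,0)$ copies enter it. In particular, taking $S_\lambda=S_0$ shows that a feasible stationary flow $y$ has throughput $f_y=\sum_a t_ay_a$.

We say that a static flow $y$ *saturates* $\lambda$ if $l\le y\le u$ and

$$y_a=u_a\ \text{ whenever } s_a(\lambda)>0,\qquad y_a=l_a\ \text{ whenever } s_a(\lambda)<0 .$$

Conservation is not required. If $y$ saturates $\lambda$, the count above gives

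$$c(S_\lambda)=\sum_{a\in A}s_a(\lambda)\,y_a=\sum_{a\in A}t_ay_a-\sum_{i\in N}\lambda_i\,e_i(y). \tag{2.3}$$

If $y$ is also a circulation, then $c(S_\lambda)=f_y$.

### The least-squares lemma and the max-throughput min-cut theorem

**Lemma 2.** *Suppose that all bounds are finite and that there is a feasible dynamic flow $x$. Then some circulation saturates some labeling. If the bounds are integral, the circulation may be chosen integral.*

**Proof.** The static flows that saturate a given labeling form a nonempty face of the box $\{y:l\le y\le u\}$. The box has finitely many faces, so the set $Y$ of static flows that saturate at least one labeling is nonempty and compact. Choose $y\in Y$ minimizing

$$Q(y)=\sum_{i\in N}e_i(y)^2 .$$

Write $e_i=e_i(y)$, let $X=\{i:e_i>0\}$, and let $\mathbf 1_X$ be the indicator vector of $X$.

We claim that *if $y$ saturates $\lambda$, then $y$ saturates $\lambda+\mathbf 1_X$.* Adding $\mathbf 1_X$ raises $s_a$ by one if $a$ leaves $X$, lowers it by one if $a$ enters $X$, and otherwise does not change it. Since $s_a$ is an integer, a new condition on $y_a$ arises only if $s_a(\lambda)=0$ and $a=(i,j)$ leaves or enters $X$. For such an arc, $y_a$ may be varied throughout $[l_a,u_a]$ without leaving $Y$, and adding $\varepsilon$ to it changes $Q$ by

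$$2\varepsilon(e_j-e_i)+2\varepsilon^2 .$$

If $a$ leaves $X$, then $e_j<e_i$ and a small increase would lower $Q$, so $y_a=u_a$. If $a$ enters $X$, then $e_j>e_i$ and a small decrease would lower $Q$, so $y_a=l_a$. These are precisely the new conditions, and the claim follows.

Fix a labeling $\lambda$ that $y$ saturates. By the claim, $y$ saturates $\lambda+k\mathbf 1_X$ for every integer $k\ge0$. Lemma 1 and (2.3) give

$$f_x\le c(S_{\lambda+k\mathbf 1_X})=c(S_\lambda)-k\sum_{i\in X}e_i\qquad\text{for all } k\ge 0 .$$

Hence $X$ is empty. As the excesses sum to zero, $y$ is a circulation.

Now let the bounds be integral. Among the circulations saturating $\lambda$, take one with the fewest arcs of fractional flow, and suppose that there is such an arc. By conservation, no node meets exactly one fractional arc other than a loop. So the fractional arcs contain a cycle, with directions ignored and loops allowed. Send flow around this cycle until one of its arcs first becomes integral. No integer is crossed, so the bounds still hold. Arcs with $s_a(\lambda)\ne0$ were already integral and are untouched. We obtain a circulation that saturates $\lambda$ and has fewer fractional arcs, a contradiction. □

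**Theorem 3** (Orlin [9]). *Suppose that some bounded dynamic flow is feasible.*

1. *The throughput has the same supremum over the feasible stationary flows as over all feasible dynamic flows, bounded or not. If this supremum is finite, a stationary flow attains it.*
2. *The supremum equals the minimum upper capacity of a cut, and a monotone cut attains this minimum.*
3. *If the bounds are integral, then (1) holds with integral stationary flows.*

*The same statements hold for the infimum of the throughput and the maximum lower capacity of a cut.*

**Proof.** Let $x$ be feasible with $|x_a^p|\le B$ for all $a$ and $p$. For each integer $M>B$, form $G_M$ from $G$ by replacing every bound $+\infty$ with $M$ and every bound $-\infty$ with $-M$. Then $x$ is feasible in $G_M$. By Lemma 2 and (2.3), $G_M$ has a feasible stationary flow $y^M$ and a monotone cut $S^M$ whose upper capacity in $G_M$ is $f_{y^M}$. The flow $y^M$ is feasible in $G$ as well, and we take it integral if the bounds are integral.

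Suppose first that, for some $M$, no replaced bound occurs in the upper capacity of $S^M$. Then this capacity is the same in $G$. By Lemma 1, every feasible dynamic flow $x'$ and every cut $S$ of $G$ satisfy

$$f_{x'}\le c(S^M)=f_{y^M}\le c(S).$$

So $y^M$ and $S^M$ are both optimal, and (1)–(3) hold.

Otherwise a replaced bound occurs for every $M$. Apply (2.2) to $x$ and $S^M$ in $G_M$. The term containing the replaced bound is at least $M-B$ and the others are nonnegative, so

$$f_{y^M}\ge f_x+M-B .$$

Thus the stationary flows $y^M$ have unbounded throughput. By Lemma 1 every cut of $G$, including the monotone cut $S_0$, has infinite upper capacity. Again (1)–(3) hold.

Finally, replacing $(x,l,u)$ by $(-x,-u,-l)$ negates throughputs and turns lower capacities into negated upper capacities. This gives the statements for the infimum. □

**Example.** (The shifting cut in an infeasible network.) Take two nodes and one arc $a=(1,2)$ with $t_a=0$, $l_a=1$ and $u_a=2$. The least-squares choice is $y_a=1$, so $X=\{2\}$. This flow saturates the labelings $(0,k)$ for all $k\ge0$, and the corresponding cuts have upper capacity $-k$. By Lemma 1 there is no feasible dynamic flow. The proof of Lemma 2 shows that, for finite bounds, a nonzero least-squares excess always gives a certificate of this kind.

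### On the comparison with other routes

Linear programming can also be avoided by the usual combinatorial treatment of minimum-cost circulations. One would show that a feasible circulation exists, then that an optimal one exists, then that its residual network has no improving cycle, and finally obtain labels from shortest paths. Another route is to show that a minimum monotone cut exists and then invoke Hoffman's circulation theorem (see [6]), which itself needs a proof of the max-flow min-cut type [4].

Lemma 2 needs none of these steps. Apart from the rounding, it changes the flow on only one arc at a time, and the only outside fact it uses is that a continuous function attains its minimum on a nonempty compact set.
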